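# Field-of-values convergence bounds of optimal order for two EN-like methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Eirola–Nevanlinna (EN) method and the EN-like method with projected updates are analyzed for a linear system $Ax=b$ with initial approximate inverse $H_0$. The known convergence theorem requires $\|I-AH_0\|<1$. This is replaced by two weaker assumptions: the field of values of $AH_0$ lies in the closed right half-plane and excludes the origin, and $AH_0$ is within distance $s<1$ of some multiple of the identity. Let $\Omega$ be any compact convex set that contains the field of values but not the origin, and let $g$ be its Green function at the origin. The relative residual after $k$ steps is shown to be at most $5\exp(-c(1-s^2)\min\{g,1\}k)$, with an absolute constant $c>0$. For fixed $s$ and $g\le1$, no Krylov method has a worst-case exponent of better order, and the limit $1$ for $s$ cannot be raised. A second bound, optimal within a factor of two, holds when $I-AH_0$ has numerical radius below one.

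## 1. Introduction

The EN method [6] solves a nonsymmetric system $Ax=b$ while improving an approximation $H_k$ of $A^{-1}$ by rank-one updates. Meier Yang and Gallivan [10] embedded it in the family of EN-like methods. For three members of the family, their convergence theorem [10, Theorem 9] states that

$$
\|I-AH_0\|\le\delta<1\quad\Longrightarrow\quad\|r_{k+1}\|\le\delta^2\|r_k\|, \tag{1}
$$

and that the convergence is q-superlinear.

Both sides of (1) are restrictive. Let $M=AH_0$ be the sum of $\mu I$, $\mu>0$, and a real skew-symmetric matrix, and put $\kappa=\|M\|/\mu$. The hypothesis then holds only if $\|M\|<2/\kappa$. However $H_0$ is scaled, $\delta^2\ge1-\kappa^{-2}$, so (1) guarantees a fixed residual reduction only after order $\kappa^2$ steps.

For GMRES much more is known. Elman's bound [5] has the same order $\kappa^2$, but Beckermann, Goreinov and Tyrtyshnikov [2] reduced it to $\kappa$, and Beckermann [1] obtained the optimal rate for every convex enclosure of the field of values. These results do not transfer directly to EN, since the comparison of Vuik and van der Vorst [15] bounds the EN residual by a GMRES residual from below. Explicit superlinear rates for Broyden's methods [9] assume a small initial error in the Frobenius norm, and the recent field-of-values bound for flexible GMRES [8] is of Elman's type. We know of no bound of the order in [1] for an EN-like method.

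In this paper, we prove such a bound for two of the three members covered by (1):

(i) the EN method,

(ii) the EN-like method with projected updates, which we call PEN.

The matrix $I-M$ need not be a contraction, and its spectral radius may exceed one. It suffices that the field of values of $M$ lie in the closed right half-plane and exclude $0$, and that $\|M-\sigma I\|<1$ for some scalar $\sigma$. Every $M$ with positive definite Hermitian part satisfies this after scaling to $\|M\|\le\frac12$. For the example above, order $\kappa$ steps then suffice.

Section 2 reduces both methods to one recurrence. Section 3 states the results, and Section 4 contains the proofs. We assume exact arithmetic and use the Euclidean norm. All constants are independent of the order $n$ of $A$.

## 2. Two EN-like methods

### 2.1. The methods

We write $E_k=I-AH_k$ and $M=AH_0$, and denote the field of values by $W(M)=\{x^HMx:\|x\|=1\}$. The family of [10] has the following form.

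**Algorithm 1** (*EN-like method*).

Initialization: $x_0$, $H_0$ given, $r_0=b-Ax_0$.

For $k=0,1,\dots$:

$$
\begin{aligned}
p_k&=H_kr_k,\qquad q_k=Ap_k,\\
H_{k+1}&=H_k+\frac{(p_k-H_kq_k)f_k^H}{f_k^Hq_k},\\
x_{k+1}&=x_k+H_{k+1}r_k,\qquad r_{k+1}=b-Ax_{k+1}
\end{aligned}
$$

end

The EN method takes $f_k=E_k^HE_kq_k$. In PEN, $f_k$ is the component of $q_k$ orthogonal to $q_0,\dots,q_{k-1}$. For any choice of $f_k$,

$$
q_k=(I-E_k)r_k,\qquad E_{k+1}=E_k-\frac{E_kq_kf_k^H}{f_k^Hq_k},\qquad r_{k+1}=E_{k+1}r_k. \tag{2}
$$

### 2.2. Relationship between the methods

For EN, the following description by orthonormal vectors goes back to [6,15]. It also describes PEN.

**Algorithm 2** (*common recurrence*).

Initialization: $\xi_0$ given, $Q_0=I$.

For $k=0,1,\dots$, as long as $\xi_k\ne0$:

$$
\begin{aligned}
c_k&=Q_kM\xi_k/\|Q_kM\xi_k\|,\qquad Q_{k+1}=Q_k-c_kc_k^H,\\
y_{k+1}&=Q_{k+1}\xi_k,\qquad \xi_{k+1}=Q_{k+1}E_0y_{k+1}
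\end{aligned}
$$

end

Once $\xi_k=0$, all later vectors are set to zero and $Q_k$ is kept fixed.

**Lemma 1.** *Assume that $0\notin W(M)$. Then Algorithm 2 is well defined, the $Q_k$ are orthogonal projectors with nested ranges, and $\xi_k=0$ for some $k\le n$. Moreover, for $k\ge1$,*

- *EN corresponds to $\xi_0=E_0r_0$, with $r_k=y_k$;*
- *PEN corresponds to $\xi_0=r_0$, with $r_k=E_0y_k$.*

*The denominator $f_k^Hq_k$ vanishes only if $\xi_k=0$. In that case $x_k+H_kr_k$ is the solution, and we take it as $x_{k+1}$.*

**Proof.** Since $Q_k\xi_k=\xi_k$, we have $\xi_k^HQ_kM\xi_k=\xi_k^HM\xi_k\ne0$ whenever $\xi_k\ne0$. Thus $c_k$ is a unit vector in the range of $Q_k$, which gives the first assertions.

For EN, assume inductively that $E_k=Q_kE_0$ and $\xi_k=E_kr_k$. Then $E_kq_k=(I-E_k)\xi_k=Q_kM\xi_k$ and $f_k^Hq_k=\|Q_kM\xi_k\|^2$. By (2), $E_{k+1}=Q_{k+1}E_0$, $r_{k+1}=y_{k+1}$ and $E_{k+1}r_{k+1}=\xi_{k+1}$.

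For PEN, assume that $E_k=E_0Q_k$, that $\xi_k=Q_kr_k$, and that $c_0,\dots,c_{k-1}$ span the same space as $q_0,\dots,q_{k-1}$. Then $f_k=Q_k(r_k-E_0\xi_k)=Q_kM\xi_k$, $f_k^Hq_k=\|f_k\|^2$ and $E_kq_k=E_0f_k$. By (2), $E_{k+1}=E_0Q_{k+1}$, $r_{k+1}=E_0y_{k+1}$ and $Q_{k+1}r_{k+1}=\xi_{k+1}$.

In both cases $\xi_k=0$ implies $E_kr_k=0$. ∎

The definition of $c_k$ gives

$$
Q_{k+1}M\xi_k=0. \tag{3}
$$

Consequently,

$$
\xi_i^HM\xi_j=0\quad(i>j),\qquad y_{k+1}=Q_{k+1}(I-M/\sigma)\xi_k\quad(\sigma\ne0). \tag{4}
$$

Induction also shows that, for both methods, $r_k=P(M)r_0$ with $\deg P\le2k$ and $P(0)=1$.

## 3. Convergence theory

Throughout, $\Omega\subset\mathbb C$ is a compact convex set with more than one point, and $0\notin\Omega$. Let $\Psi$ map $|w|>1$ conformally onto $\mathbb C\setminus\Omega$, with $\Psi(\infty)=\infty$. After a rotation of $w$, there is a unique $g=g(\Omega)>0$ with

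$$
\Psi(e^{g})=0.
$$

This number is the Green function of $\mathbb C\setminus\Omega$ with pole at infinity, evaluated at the origin. It is unchanged when $\Omega$ is multiplied by a nonzero scalar. If $W(M)\subset\Omega$, then $k$ steps of GMRES reduce the residual at least by the factor $3e^{-gk}$ [1].

**Theorem 2.** *Assume that $W(M)\subset\Omega$ and that $\operatorname{Re}x^HMx\ge0$ for all $x$. Assume additionally that, for some $\sigma\in\mathbb C$ and $0\le s<1$, one of the following holds:*

*(a) $\|M-\sigma I\|\le s$;*

*(b) $\|M-\sigma I\|\le|\sigma|$ and $|\sigma-1|\le s$.*

*Then EN and PEN do not break down before reaching the solution, and for every $r_0$ and $k\ge0$,*

$$
\|r_k\|\le5\exp\!\big(-c\,(1-s^2)\min\{g,1\}\,k\big)\,\|r_0\|, \tag{5}
$$

*where $c>0$ is an absolute constant.*

The hypothesis of (1) is contained in (b), with $\sigma=1$ and $s=0$. Condition (a) allows the unit ball in (1) to have any center, provided that the assumptions on $W(M)$ hold. The shape of $\Omega$ enters only through $g$, so (5) applies uniformly to segments, sectors, ellipses and rectangles; see [14] for bounds on rectangles. Two cases are recorded explicitly.

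**Corollary 3.** *Assume that the Hermitian part of $M$ has smallest eigenvalue $\mu>0$. Put $\kappa=\|M\|/\mu$ and let $0<\varepsilon\le\frac12$. Then EN and PEN reach $\|r_k\|\le\varepsilon\|r_0\|$ within*

*(i) $O(\kappa\log(1/\varepsilon))$ steps, if $\|M\|\le\frac12$;*

*(ii) $O(\sqrt\kappa\,\log(1/\varepsilon))$ steps, if $M$ is Hermitian and $\|M\|\le3$.*

The best scaling in (1) gives worst-case counts of order $\kappa^2$ and $\kappa$, respectively. Theorem 2 also applies to each cycle of the restarted methods. For fixed $s$, a sufficiently large multiple of $1/\min\{g,1\}$ as cycle length therefore retains the order of (5).

The next theorem shows how far (5) can be improved. Its first part is a classical lower bound, included for completeness.

**Theorem 4.** *(i) For every $\Omega$ and $k$ there are a diagonal matrix $M$ with $W(M)\subset\Omega$ and a vector $r_0\ne0$ such that*

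$$
\|P(M)r_0\|\ge e^{-2gk}\|r_0\|\qquad\text{whenever }\deg P\le2k,\ P(0)=1.
$$

*(ii) Let $s>0$ and $k\ge1$. Let $M=\sigma I+sS$, where $S$ is the forward shift on $\mathbb C^{k+1}$, and let $r_0$ be the first unit vector. Then, for EN and PEN, $\|r_k\|/\|r_0\|\to s^k$ as $\sigma\to+\infty$.*

Let $\Omega$ lie in the closed right half-plane, with $g\le1$, and scale it into $|z|\le\frac12$. The matrix in (i) then satisfies (a) with $\sigma=0$ and $s=\frac12$. Hence the exponent in (5) is optimal up to an absolute factor, even among all Krylov methods that use two products with $M$ per step.

In (ii), the disc $|z-\sigma|\le s$ contains $W(M)$ and has $g\to\infty$. Thus (a) cannot be extended to any $s>1$, and the factor $1-s^2$ has the correct order as $s\to1$.

For discs centered at $1$, the exact exponent can be obtained without any assumption on $\|E_0\|$.

**Theorem 5.** *Assume that $\nu=\max\{|z|:z\in W(E_0)\}<1$. Then EN and PEN satisfy*

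$$
\|r_k\|\le2\nu^{2k}\|r_0\|. \tag{6}
$$

*The same bound holds for restarted EN, and for truncated EN, in which $Q_k$ retains only the most recent vectors $c_i$.*

Since $\nu\le\|E_0\|\le2\nu$, the factor per step can be as little as a quarter of that in (1). By Theorem 4(i), applied to the disc $|z-1|\le\nu$, the bound (6) is optimal within the factor $2$.

## 4. Proofs

The proof of Theorem 2 has two parts. We first show that the vectors $\xi_k$ move no farther than their loss of norm permits. We then show that any such sequence with the orthogonality in (4) decays at a rate governed by $g$.

### 4.1. The motion of the residuals

Assume the hypotheses of Theorem 2, and put

$$
K=\frac1{1-s^2},\quad L=\|M\|,\quad \rho_k=\|\xi_k\|^2,\quad t_k=\xi_k-y_{k+1},\quad d_k=y_{k+1}-\xi_{k+1}.
$$

The vector $t_k$ is a multiple of $c_k$, while $y_{k+1}$ and $d_k$ lie in the range of $Q_{k+1}$. By (3) and $Q_{k+1}t_k=0$,

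$$
d_k=Q_{k+1}My_{k+1}=-Q_{k+1}Mt_k=-Q_{k+1}(M-\sigma I)t_k. \tag{7}
$$

**Lemma 6.** *For all $k\ge0$,*

$$
\|t_k\|^2\le K(\rho_k-\rho_{k+1}),\qquad\|\xi_k-\xi_{k+1}\|\le\sqrt5\,\|t_k\|.
$$

*In particular, $\rho_k$ is nonincreasing.*

**Proof.** We have $\rho_k=\|y_{k+1}\|^2+\|t_k\|^2$. In case (a), (7) gives $\|d_k\|\le s\|t_k\|$, and hence

$$
\rho_k-\rho_{k+1}=\|t_k\|^2+2\operatorname{Re}y_{k+1}^HMy_{k+1}-\|d_k\|^2\ge(1-s^2)\|t_k\|^2 .
$$

In case (b), (7) gives the identity

$$
\xi_{k+1}=Q_{k+1}(I-M/\sigma)\big(y_{k+1}+(1-\sigma)t_k\big).
$$

Since $\|I-M/\sigma\|\le1$, it follows that $\rho_{k+1}\le\|y_{k+1}\|^2+s^2\|t_k\|^2$, with the same conclusion.

In both cases $\|M-\sigma I\|\le2$, so $\|d_k\|\le2\|t_k\|$. The second inequality follows from $\xi_k-\xi_{k+1}=t_k+d_k$ and $t_k\perp d_k$. ∎

The $t_k$ are mutually orthogonal, but the $d_k$ need not be. The next lemma shows that the $d_k$ nevertheless cannot accumulate in one direction.

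**Lemma 7.** *Assume additionally that $L\le4$. Then, for $i<k$,*

$$
\|\xi_i-\xi_k\|^2\le114K(\rho_i-\rho_{k+1}).
$$

**Proof.** Put $D=\|\xi_i-\xi_k\|$, $\epsilon=\rho_i-\rho_{k+1}$ and $T=\sum_{j=i}^{k-1}t_j$. Lemma 6 gives $\|T\|^2\le K\epsilon$.

For $j<k$, the vector $\xi_k$ lies in the range of $Q_{j+1}$. By (7), $\xi_k^H(\xi_j-\xi_{j+1})=-\xi_k^HMt_j$. Summing over $j$, we obtain

$$
D^2=\rho_i-\rho_k+2\operatorname{Re}\xi_k^HMT. \tag{8}
$$

Write $a_j=\xi_j^HM\xi_j$. By (3), $t_j^HM\xi_j=a_j$, and $t_l^HM\xi_j=0$ for $l>j$. Therefore

$$
T^HM\xi_k=a_i+T^HM(\xi_k-\xi_i),\qquad a_k=t_k^HM(\xi_k-\xi_{k-1}).
$$

The second identity and Lemma 6 give $|a_k|\le\sqrt5L\|t_k\|\|t_{k-1}\|\le2LK\epsilon$.

Now expand the inequality $\operatorname{Re}(\xi_k-T)^HM(\xi_k-T)\ge0$, and use $\operatorname{Re}a_i\ge0$. This yields

$$
\operatorname{Re}\xi_k^HMT\le|a_k|+L\|T\|^2+L\|T\|D .
$$

Together with (8),

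$$
D^2\le(1+6L)K\epsilon+2L\sqrt{K\epsilon}\,D\le(1+6L+2L^2)K\epsilon+\tfrac12D^2 .
$$

For $L\le4$ this is the assertion. ∎

### 4.2. An inequality for semi-orthogonal sequences

The following lemma does not refer to a particular method.

**Lemma 8.** *Assume that $W(M)\subset\Omega$. Let $v_j$, $j\in\mathbb Z$, be vectors, only finitely many of them nonzero, such that $v_i^HMv_j=0$ for $i>j$ and*

$$
\sum_j\|v_{j+l}-v_j\|^2\le Bl\qquad(l=1,2,\dots). \tag{9}
$$

*Then, with an absolute constant $C$,*

$$
\sum_j\|v_j\|^2\le\frac{CB}{\min\{g,1\}}.
$$

We use three standard facts about univalent functions [13].

**(F1)** The curves $\Psi(|w|=R)$, $R>1$, are convex and nested, they enclose $\Omega$, and $w\Psi'(w)$ is an outer normal. Hence

$$
\operatorname{Re}\frac{\Psi(w)-z}{w\Psi'(w)}\ge0
$$

whenever $z$ lies on or inside the curve through $\Psi(w)$.

**(F2)** If $\Psi(w)=\beta w+\beta_0+O(1/w)$, then $|z-\beta_0|\le2|\beta|$ on $\Omega$, and

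$$
|\Psi(w)-\beta_0|\le2|\beta||w|,\qquad|\Psi'(w)/\beta-1|\le(|w|^2-1)^{-1}.
$$

**(F3)** If $\Phi$ is univalent in the unit disc, with $\Phi(0)=0$ and $\Phi'(0)=1$, then $\Phi(\zeta)=\zeta+O(|\zeta|^2)$ and $\Phi'(\zeta)=1+O(|\zeta|)$ for $|\zeta|\le\frac12$, with absolute constants.

The positivity in (F1) also underlies the GMRES bound in [1]. There it estimates Faber polynomials of $M$; here it is applied to the Fourier transform of the sequence.

**Proof of Lemma 8.** If $g>1$, replace $\Omega$ by the convex set bounded by $\Psi(|w|=e^{g-1})$, for which $g=1$. We may thus assume $g\le1$. Since $\Psi(e^g)=0$, (F2) gives $|\beta_0|\le2e|\beta|$, and so

$$
\|M\|\le2\max_{z\in\Omega}|z|\le15|\beta|. \tag{10}
$$

*Step 1: a test function.* Let $\eta>0$ be a small absolute constant, and put

$$
w_0=e^g,\qquad h=\eta(w_0-1),\qquad R=w_0-h,\qquad z_1=\Psi(R).
$$

For $\operatorname{Re}u\ge0$ define

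$$
\chi(u)=\frac1{(R+u)\Psi'(R+u)},\qquad F_z(u)=(\Psi(R+u)-z)\chi(u).
$$

These functions are analytic and bounded on the closed half-plane. By (F1), $\operatorname{Re}F_z\ge0$ for every $z$ on or inside the curve $\Psi(|w|=R)$.

Apply (F3) to

$$
\Phi(\zeta)=\frac{\Psi(w_0+(w_0-1)\zeta)}{(w_0-1)\Psi'(w_0)}.
$$

For real $|\omega|\le h$ it gives $F_0(i\omega)=(-h+i\omega)(1+O(\eta))/w_0$. Since $w_0\le e$, we have $\operatorname{Re}F_0(i\omega)\le-h/6$ for these $\omega$, if $\eta$ is small enough.

On the circle $|\zeta+2\eta|=\eta/2$, the function $\Phi(\zeta)-2\Phi(-\eta)$ differs from $\zeta+2\eta$ by $O(\eta^2)$. For small $\eta$, Rouché's theorem gives a zero inside this circle. Thus $2z_1=\Psi(w')$ with $|w'-(w_0-2h)|<h/2$, and so $|w'|<R$. We fix $\eta$ so that both conclusions hold.

It follows that $\operatorname{Re}F_{2z_1}\ge0$. Put $\psi(\omega)=\operatorname{Re}F_{z_1}(i\omega)\ge0$. From $F_0=2F_{z_1}-F_{2z_1}$ and the bound for $|\omega|\le h$, we obtain

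$$
\operatorname{Re}F_0(i\omega)\le2\psi(\omega)-\frac h6\,\mathbf 1_{\{|\omega|\le h\}}\qquad(\omega\in\mathbb R). \tag{11}
$$

Moreover, $F_{z_1}(0)=0$ and $F_{z_1}'(0)=1/R$. Divide the Poisson formula

$$
\operatorname{Re}F_{z_1}(x)=\frac1\pi\int_{\mathbb R}\frac{x\,\psi(\omega)}{x^2+\omega^2}\,d\omega\qquad(x>0)
$$

by $x$, and let $x\downarrow0$. Monotone convergence gives

$$
\int_{\mathbb R}\frac{\psi(\omega)}{\omega^2}\,d\omega=\frac\pi R\le\pi. \tag{12}
$$

*Step 2: the Fourier transform.* Let $v(t)=v_j$ for $j\le t<j+1$, and let $X(\omega)=\int e^{-i\omega t}v(t)\,dt$. The integral $\int\|v(t+\tau)-v(t)\|^2dt$ is linear in $\tau$ between consecutive integers. By (9), it is at most $B\tau$ for every $\tau>0$. Plancherel's theorem gives

$$
\int4\sin^2(\omega\tau/2)\,\|X(\omega)\|^2d\omega\le2\pi B\tau.
$$

Take $\tau=2/a$ and use $|\sin x|\ge|x|\sin1$ for $|x|\le1$. For every $a>0$ we obtain

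$$
\int_{|\omega|\le a}\omega^2\|X\|^2d\omega\le5Ba,\qquad\int_{|\omega|>a}\|X\|^2d\omega\le\frac{20B}a. \tag{13}
$$

The second inequality follows from the first by summing over dyadic intervals.

*Step 3: the orthogonality.* For $u=i\omega$,

$$
X^HMX=\Theta(u)\sum_{l\le j}e^{-(j-l)u}\,v_l^HMv_j,\qquad\Theta(u)=e^u\,\frac{(1-e^{-u})^2}{u^2}.
$$

Multiply by $\chi(\lambda u)$, where $1\le\lambda\le2$, and integrate over $\omega$. A term with $j>l$ is analytic in the right half-plane and is $O(|u|^{-2})$ there. Its integral is therefore zero.

For the terms with $j=l$, move the path of integration to $\operatorname{Re}u=1$. On this line $|R+\lambda u|\ge2$, so $|\chi(\lambda u)|\le1/|\beta|$ by (F2), and $\Theta$ is integrable. Furthermore, the orthogonality gives

$$
v_j^HMv_j=(v_j-v_{j+1})^HM(v_j-v_{j-1}),
$$

so that $\sum_j|v_j^HMv_j|\le\|M\|B$ by (9). Using (10), we conclude that

$$
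\Big|\int X^HMX\,\chi(i\lambda\omega)\,d\omega\Big|\le C_1B \tag{14}
$$

with an absolute constant $C_1$.

*Step 4: averaging over $\lambda$.* Where $X\ne0$, the point $z=X^HMX/\|X\|^2$ lies in $\Omega$. The inequality $\operatorname{Re}F_z\ge0$ then reads

$$
\|X\|^2\operatorname{Re}F_0(i\lambda\omega)\ge\operatorname{Re}\big(X^HMX\,\chi(i\lambda\omega)\big).
$$

Integration, together with (11) and (14), gives

$$
\frac h6\int_{|\omega|\le h/2}\|X\|^2d\omega\le C_1B+2\int\psi(\lambda\omega)\|X(\omega)\|^2d\omega .
$$

We average over $\lambda\in[1,2]$. By Fubini's theorem, (13) and (12),

$$
\begin{aligned}
\int_1^2\!\!\int\psi(\lambda\omega)\|X(\omega)\|^2d\omega\,d\lambda
&\le\int\psi(x)\int_{|x|/2\le|\omega|\le|x|}\frac{\|X(\omega)\|^2}{|\omega|}\,d\omega\,dx\\
&\le40B\int\frac{\psi(x)}{x^2}\,dx\le40\pi B .
\end{aligned}
$$

Adding the second inequality of (13) with $a=h/2$, we find

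$$
2\pi\sum_j\|v_j\|^2=\int\|X\|^2d\omega\le\frac{(6C_1+480\pi+40)B}{h}.
$$

Since $h\ge\eta g$, the lemma follows. ∎

### 4.3. Proof of Theorem 2

Lemma 1 excludes a breakdown. We claim that, with an absolute constant $C_2\ge2$,

$$
\sum_{j\ge k}\rho_j\le\Lambda\rho_k\quad\text{for all }k,\qquad\Lambda=\frac{C_2K}{\min\{g,1\}}. \tag{15}
$$

Suppose first that (a) holds with $|\sigma|\ge2$. By (4), $\|y_{j+1}\|\le\frac12\|\xi_j\|$, so $\|t_j\|^2\ge\frac34\rho_j$. Lemma 6 gives $\rho_j\le\frac43K(\rho_j-\rho_{j+1})$, and summation proves (15).

In all other cases $L\le4$. Put $v_j=\xi_{k+j}$ for $j\ge0$ and $v_j=0$ for $j<0$. By Lemma 7 and the monotonicity of $\rho_j$,

$$
\sum_j\|v_{j+l}-v_j\|^2\le l\rho_k+114K\sum_{i\ge k}(\rho_i-\rho_{i+l+1})\le229K\rho_k\,l .
$$

The orthogonality required in Lemma 8 is (4), and that lemma proves (15).

We pass from (15) to exponential decay by the standard argument familiar from Datko's theorem [3]. Let $N=\lceil e\Lambda\rceil\le4\Lambda$. Monotonicity and (15) give $N\rho_{k+N}\le\Lambda\rho_k$, so $\rho_{k+N}\le\rho_k/e$. Hence

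$$
\rho_{k-1}\le e^{1-k/N}\rho_0\qquad(k\ge1).
$$

By (4), $\|y_k\|\le\vartheta\|\xi_{k-1}\|$, where $\vartheta=\min\{1,\|I-M/\sigma\|\}$, with $\vartheta=1$ if $\sigma=0$. In case (a), $\|E_0\|\le|\sigma|+2$ and $\vartheta\le1/\max\{1,|\sigma|\}$. In case (b), $\|E_0\|\le|\sigma|+s\le3$. Thus $\vartheta\|E_0\|\le3$ in both cases. For either method, Lemma 1 now gives

$$
\|r_k\|\le\vartheta\|E_0\|\,e^{1/2-k/(2N)}\|r_0\|\le5e^{-k/(8\Lambda)}\|r_0\|.
$$

This is (5) with $c=1/(8C_2)$. ∎

### 4.4. The remaining proofs

**Proof of Corollary 3.** For (i), use (a) with $\sigma=0$ and $s=\frac12$. The field of values lies in the half-disc

$$
\Omega=\{\mu+\|M\|\zeta:\ |\zeta|\le1,\ \operatorname{Re}\zeta\ge0\}.
$$

The polynomial $1-\zeta+\zeta^2$ has modulus at most $1$ on the boundary of the unit half-disc, and hence inside it. At $\zeta=-1/\kappa$, which corresponds to the origin, its value exceeds $1+1/\kappa$. The Bernstein–Walsh inequality $|P(0)|\le e^{g\deg P}\max_\Omega|P|$ therefore gives

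$$
g\ge\tfrac12\log(1+1/\kappa)\ge1/(4\kappa).
$$

For (ii), use (b) with $\sigma=\frac32$ and $s=\frac12$. If $\kappa>1$, the interval $\Omega=[\mu,\|M\|]$ has

$$
g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.
$$

If $\kappa=1$, both methods terminate in one step. ∎

**Proof of Theorem 4.** (i) The function $P(\Psi(w))w^{-2k}$ is analytic for $|w|>1$, including infinity, and continuous for $|w|\ge1$. Its value at $e^g$ is $e^{-2gk}$. The Poisson formula and the Cauchy–Schwarz inequality give

$$
e^{-4gk}\le\int|P|^2\,dm,
$$

where $m$ is a probability measure on $\partial\Omega$ that does not depend on $P$. By Carathéodory's theorem on convex hulls, $m$ can be replaced by a finitely supported probability measure on $\partial\Omega$ with the same moments $\int z^i\bar z^j\,dm$, $0\le i,j\le2k$. Take its nodes as the diagonal of $M$ and the square roots of its weights as $r_0$.

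(ii) Denote the unit vectors by $e_0,\dots,e_k$, and note that $M/\sigma\to I$ and $E_0/\sigma\to-I$. Consider Algorithm 2 with $\xi_0\to e_0$. Suppose that $j<k$, that $\xi_j\to s^je_j$, and that $c_i\to e_i$ for $i<j$. Then $c_j\to e_j$, and (4) gives

$$
\sigma y_{j+1}=-sQ_{j+1}S\xi_j\to-s^{j+1}e_{j+1}.
$$

Hence $\xi_{j+1}\to s^{j+1}e_{j+1}$. By induction, $\sigma y_k\to-s^ke_k$.

For PEN, $\xi_0=e_0$, and so $r_k=E_0y_k\to s^ke_k$. For EN, $-\xi_0/\sigma\to e_0$, and the homogeneity of the recurrence gives the same limit. ∎

**Proof of Theorem 5.** The argument extends Berger's power inequality $\|E^N\|\le2\nu(E)^N$ to products with interposed projectors. The use of phase averaging is as in Pearcy's proof [12], and the application of the power inequality to iterative methods is due to Eiermann [4].

We may assume $\nu>0$ and $k\ge1$. Since $\nu<1$, we have $0\notin W(M)$. By Lemma 1 and (4) with $\sigma=1$, each step of either method consists of two applications of $E_0$, each followed by an orthogonal projector, possibly the identity. Thus there are vectors $v_0=r_0,v_1,\dots,v_N=r_k$, with $N=2k$, such that

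$$
v_{j+1}^HE_0v_j=\|v_{j+1}\|^2 .
$$

The same is true for restarted and truncated EN. There $\xi_j=Q_jE_0r_j$ and $r_{j+1}=(Q_j-c_jc_j^H)E_0\xi_j$, where $Q_j$ is formed from the retained vectors.

For positive weights $\theta_j$ and $|\zeta|=1$, put $V(\zeta)=\sum_j\theta_j\zeta^jv_j$. Averaging the inequality $\operatorname{Re}(\zeta V^HE_0V)\le\nu\|V\|^2$ over the unit circle gives

$$
\sum_{j=1}^{N}\theta_{j-1}\theta_j\|v_j\|^2\le\nu\sum_{j=0}^N\theta_j^2\|v_j\|^2 .
$$

Choose $\theta_j=\nu^{-j}$ for $j<N$ and $\theta_N=\nu^{-N}/2$. The terms with $0<j<N$ cancel, and what remains is $\frac14\nu^{-2N}\|v_N\|^2\le\|v_0\|^2$. ∎

## 5. Conclusions and future work

For EN and PEN, the initial error matrix does not have to be a contraction. Suppose that the field of values of $AH_0$ lies in the closed right half-plane and excludes the origin, and that one of the scale conditions of Theorem 2 holds with fixed $s$. Then, for every convex enclosure with $g\le1$, both methods attain the worst-case order of full GMRES. The radius $1$ in condition (a) cannot be enlarged.

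The constant $c$ has not been optimized, and the proof gives a small value. For well-conditioned problems, (1) or (6) may be numerically better than (5) when they apply. The best value of $c$, and the exact range of $\sigma$ in condition (b), are not determined here.

Our proofs use nested orthogonal projectors. They do not cover the third update $f_k=q_k$ of [10, Theorem 9], the updates of [10, Theorem 10], or Broyden's methods themselves [7,11]. Theorem 2 also does not cover truncation or the scaling invariant variant of [15]. For the latter, the orthogonality in (4) persists and Lemma 8 is available, so an analogue of Lemma 7 would give a bound of the same order without a scale condition.
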